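\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[USenglish]{babel}

\newtheorem{atheorem}{Theorem}
\newtheorem{alemma}{Lemma}
\newtheorem{acorollary}{Corollary}
\theoremstyle{definition}
\newtheorem{adefinition}{Definition}
\newtheorem{aexample}{Example}
\newtheorem{aremark}{Remark}

\begin{document}

\title{\textbf{What Limited Farsightedness Rules Out \\ in Large Random Matching Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which matchings the horizon-$k$ vNM stable set rules out in a large priority-based matching problem. Let there be $n$ agents and $(1+o(1))n$ objects, all acceptable, with independent and uniformly random preferences and priorities. We show that there is a constant $c>0$ such that, with probability tending to one, the following holds for all $3\leq k\leq 2^{cn}$: a matching that assigns at least nine tenths of the agents forms a singleton horizon-$k$ vNM stable set if and only if it matches every agent and object that rank each other first. Hence the Top Trading Cycles and Deferred Acceptance matchings are both stabilized, and with probability tending to $1/e$ so is every matching of that size. By contrast, in every problem, a horizon of at most two selects exactly the stable matchings, and a long enough horizon supports only Pareto efficient matchings as singletons.
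\end{abstract}

\thispagestyle{empty}\newpage
\pagenumbering{arabic}

\section{Introduction}\label{S1}

When school seats or houses are allocated by priority, the designer has to choose between respecting priorities and efficiency. The Deferred Acceptance (DA) mechanism of Gale and Shapley (1962) achieves the first goal, and the Top Trading Cycles (TTC) mechanism the second.\footnote{TTC goes back to Shapley and Scarf (1974). Abdulkadiro\u{g}lu and S\"{o}nmez (2003) adapt it to priorities.} The usual argument for DA is that its outcome is stable. That argument treats agents as myopic, whereas subjects in experiments appear to look a few moves ahead.\footnote{See Kirchsteiger, Mantovani, Mauleon and Vannetelbosch (2016).}

Atay, Mauleon and Vannetelbosch (2022) introduce the horizon-$k$ vNM stable set to describe such agents. Agents move one at a time, and each judges her move by what she will hold $k$ moves later. A single matching forms a stable set when it can be reached in this way from every other matching. They show that the TTC matching does so when $k\geq 3\gamma-1$, where $\gamma$ is the number of agents in the longest trading cycle, and they refine this bound to $2\gamma+1$. They also give a problem with three agents in which the DA matching lies in no stable set once $k$ is large. Together, these findings suggest that limited farsightedness speaks for TTC.

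A stability concept can speak for one matching only by ruling out others. In a market with many agents, which matchings does a horizon of $k$ moves rule out? How long must the horizon be to rule out DA, or even the worst matchings? We study these questions in the standard random model, with $n$ agents and $m=(1+o(1))n$ objects, all objects acceptable, and independent and uniformly random preferences and priorities.

Call an agent and an object a mutual pair if they rank each other first. We show that, with probability tending to one, and for all horizons from $3$ to $2^{cn}$ at once, a matching that assigns at least nine tenths of the agents forms a singleton horizon-$k$ vNM stable set if and only if it contains the mutual pairs (Theorem \ref{T1}). Here $c>0$ is an absolute constant. The whole market has one mutual pair on average, and none with probability tending to $1/e$. So three steps stabilize TTC in these markets, whatever the length of its cycles. But they also stabilize DA, and matchings designed to be as bad as possible for all agents outside the mutual pairs. Ruling out any of these takes a horizon that is exponential in the size of the market.

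The range of horizons cannot start below three and cannot be unbounded. In every problem, the set of stable matchings is the unique horizon-$k$ vNM stable set for $k\leq 2$ (Theorem \ref{T2}). For $k\geq (m+1)^n$, the singleton stable sets are exactly the matchings in a certain core, all of which are Pareto efficient (Theorem \ref{T3}).

The proof of Theorem \ref{T1} builds a path from an arbitrary matching to the target. We first show that every nearly complete matching, even a stable one, can be upset with three steps of foresight in a way that leaves one more agent unassigned. This frees a positive fraction of the agents. Next, we find myopic moves that empty the market almost entirely. These moves need not be acceptable at horizon $k$, since a mover may be displaced soon afterwards. We therefore let teams of unassigned agents move in between, so that each displacement falls beyond the horizon of its victim. Finally, the agents take their target objects.

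Our results complement those on the farsighted stability of particular mechanisms. Atay, Mauleon and Vannetelbosch (2025) find that three steps stabilize TTC when groups of students can move jointly; in our model a step is a move by one agent. Do\u{g}an and Ehlers (2023) show that the efficiency-adjusted DA matching of Kesten (2010) is a singleton stable set when one side of the market is fully farsighted and the other is myopic.\footnote{When both sides are fully farsighted, the stable sets are the singletons in the usual core (Mauleon, Vannetelbosch and Vergote, 2011).}

Two papers obtain permissive results by other routes. Bloch and van den Nouweland (2020) enlarge the class of singleton farsighted stable sets by letting agents disagree about the path. Our paths are commonly expected, and every forecast comes true. Rudov (2024) characterizes the markets in which myopic blocking can lead from any unstable matching to any stable one. Our paths may start at a stable matching and end at an unstable one. Our probabilistic arguments use the representation of random problems in Knuth (1976) and a theorem of Pittel (1989).

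We proceed as follows. Section \ref{S2} sets up the model and Section \ref{S3} recalls the solution concept. Section \ref{S4} collects the properties of large random problems that we need. Section \ref{S5} proves the main result. Section \ref{S6} treats (i) horizons one and two, (ii) very long horizons and (iii) unequal horizons, and concludes.

\section{Priority-based matching problems}\label{S2}

A problem $\langle I,S,P,F\rangle$ consists of
\begin{itemize}
\item[(\textbf{i})] a set $I$ of $n$ agents and a set $S$ of $m$ objects;
\item[(\textbf{ii})] for each agent $i$, a strict preference $P_i$ over $S\cup\{i\}$, where $i$ stands for being unassigned;
\item[(\textbf{iii})] for each object $s$, a strict ranking $F_s$ of the agents, where $F_s(i)<F_s(j)$ means that $i$ has priority over $j$ at $s$.
\end{itemize}
We write $R_i$ for weak preference, and call $s$ acceptable to $i$ if $sP_i\,i$.

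A matching $\mu$ is a subset of $I\times S$ in which no agent and no object appears twice. We write $\mu(i)=s$ if $(i,s)\in\mu$, and $\mu(i)=i$ if $i$ is unassigned. An object that nobody holds is vacant. The size $\#\mu$ is the number of assigned agents. The set of matchings is $\mathcal{M}$, so that $\#\mathcal{M}\leq(m+1)^n$.

A matching $\mu$ is stable if nobody holds an unacceptable object and, whenever $sP_i\,\mu(i)$, object $s$ is held by an agent who has priority over $i$ at $s$. It is Pareto efficient if no matching makes some agent better off and none worse off.

\begin{adefinition}
A pair $(i,s)$ is \emph{mutual} if $s$ is the best element of $P_i$ and $i$ has the highest priority at $s$. The set of mutual pairs is denoted by $Z$.
\end{adefinition}

Note that $Z$ is a matching. In a \emph{random problem}, each pair $(i,s)$ receives two scores $u(i,s)$ and $v(i,s)$. All scores are independent and uniform on $[0,1]$. Every object is acceptable to every agent, and low scores are good:
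\[
sP_i\,s'\iff u(i,s)<u(i,s'),\qquad F_s(i)<F_s(j)\iff v(i,s)<v(j,s).
\]
We fix a sequence $m=m(n)$ with $m/n\to1$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\section{Horizon-$k$ vNM Stable Set}\label{S3}

An agent can make two kinds of moves. She can \emph{drop} her object. Or she can \emph{take} an object $s$ that is vacant or held by an agent over whom she has priority at $s$. In that case her former object, if any, becomes vacant, and the former holder of $s$, if any, is \emph{displaced} and becomes unassigned. A move is \emph{myopic} if it makes the mover better off at once. The next two definitions are those of Atay, Mauleon and Vannetelbosch (2022).

\begin{adefinition}
A horizon-$k$ improving path from $\mu$ to $\mu'\neq\mu$ is a sequence of distinct matchings $\mu=\mu_0,\ldots,\mu_L=\mu'$ in which each $\mu_{l+1}$ results from $\mu_l$ by a move of an agent $i$ such that $\mu_{\min\{l+k,L\}}(i)\,P_i\,\mu_l(i)$. We write $\mu'\in\phi_k(\mu)$ if such a path exists.
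\end{adefinition}

\begin{adefinition}
A set $V\subseteq\mathcal{M}$ is a horizon-$k$ vNM stable set if it satisfies
\begin{itemize}
\item[(\textbf{i})] internal stability (IS): $\phi_k(\mu)\cap V=\emptyset$ for all $\mu\in V$;
\item[(\textbf{ii})] external stability (ES): $\phi_k(\mu)\cap V\neq\emptyset$ for all $\mu\notin V$.
\end{itemize}
\end{adefinition}

Thus $\{\mu^*\}$ is a horizon-$k$ vNM stable set exactly when $\mu^*\in\phi_k(\mu)$ for every $\mu\neq\mu^*$. One restriction holds in all problems and at all horizons.

\begin{alemma}\label{L1}
Every matching in a horizon-$k$ vNM stable set contains $Z$.
\end{alemma}

\begin{proof}
Once a mutual pair is formed, it lasts along any horizon-$k$ improving path, because its agent can neither gain nor be displaced. Suppose that $V$ is a stable set and that $\mu\in V$ does not contain $Z$. Let the agents of the missing mutual pairs take their first choices one by one. This is a horizon-$k$ improving path to some $\bar\mu\supseteq Z$. By (IS), $\bar\mu\notin V$. By (ES), a second path leads from $\bar\mu$ to some $\mu'\in V$. All its matchings contain $Z$, while those before $\bar\mu$ on the first path do not. So the two paths join into a horizon-$k$ improving path from $\mu$ to $\mu'$, contradicting (IS).
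\end{proof}

\section{Large random problems}\label{S4}

We use constants $\varepsilon\in(0,1/10]$ and $\eta\in(0,1)$, which are fixed in Lemma \ref{L2}, and we put
\[
\delta=\varepsilon/4,\qquad \theta=\delta/100,\qquad \rho=\lceil(\ln n)^2\rceil .
\]
Throughout Sections \ref{S4} and \ref{S5}, $n$ is large. In particular, a matching of size at most $(1-\delta)n$ leaves at least $50\theta n$ agents unassigned and at least $50\theta n$ objects vacant.

A pair $(i,s)\in I\times S$ is \emph{exposed} if $v(i,s)>1-\theta$, so that $i$ has a very low priority at $s$. It is \emph{poor} if $u(i,s)>1-\theta$, so that $i$ ranks $s$ very low. It is \emph{tight} if $s$ is among the first $\rho$ objects of $i$ and $i$ is among the first $\rho$ agents of $s$. A pair $(i,s)$ of a matching $\nu$ is \emph{mobile} in $\nu$ if
\begin{itemize}
\item[(\textbf{i})] there is a vacant object $x$ such that $xP_i\,s$ and $(i,x)$ is exposed, or
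\item[(\textbf{ii})] there is an unassigned agent $h$ such that $F_s(h)<F_s(i)$ and $(h,s)$ is poor.
\end{itemize}

\begin{alemma}\label{L2}
There are absolute constants $\varepsilon$ and $\eta$ such that a random problem has the following properties with high probability.
\begin{itemize}
\item[(R1)] Every matching of size at least $(1-\varepsilon)n$ contains
\begin{itemize}
\item[(a)] two pairs $(i,s),(h,x)$ with $xP_i\,s$ and $F_x(i)<F_x(h)$, or
\item[(b)] three pairs $(i,s),(j,y),(h,x)$ with $yP_i\,sP_i\,x$, $xP_j\,y$ and $F_x(i)<F_x(h)$.
\end{itemize}
\item[(R2)] Each object is in at most $2\theta n$ exposed pairs, and each agent is in at most $2\theta n$ poor pairs.
\item[(R3)] Every matching $\nu$ with $\ln n\leq\#\nu\leq(1-\delta)n$ has at least three mobile pairs.
\item[(R4)] Each agent forms exposed pairs with more than $2\ln n$ of her first $\rho$ objects. Each object forms poor pairs with more than $2\ln n$ of its first $\rho$ agents. If $(i,s)$ is tight, then no object that $i$ prefers to $s$, and no agent with priority over $i$ at $s$, is in a tight pair.
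\item[(R5)] For every object $y$ and every $X\subseteq S$ with $\#X\geq\theta n$, all but at most $\theta n$ agents $h$ have at least $\eta n$ objects $x\in X$ such that $xP_h\,y$ and $(h,x)$ is exposed.
\item[(R6)] At least $n/4$ objects $x$ are the last choice of two or more agents $h$ for whom $(h,x)$ is not exposed.
\end{itemize}
\end{alemma}

\begin{proof}
(R1) It suffices to consider matchings of size $n'=\lceil(1-\varepsilon)n\rceil$. Call such a matching \emph{quiet} if it has no configuration (a), that is, if it is stable in the subproblem formed by its own agents and objects. Call it \emph{spread} if there are $\alpha,\beta\in[0,1]$ with $\alpha\beta\geq1/(40n)$ such that at least $n/3$ of its pairs have $u\geq\alpha$ and at least $n/3$ have $v\geq\beta$.

With high probability every matching of size $n'$ is spread. To see this, consider the rectangles $[0,2^{-j}]\times[0,2^j/(20n)]$ for $0\leq j\leq\lceil\log_2(20n)\rceil$. The number of pairs of $I\times S$ whose scores $(u,v)$ lie in a given rectangle is binomial with mean at most $m/20$. By the Chernoff bound, with high probability all these numbers are at most $n/10$. Every rectangle $[0,\alpha]\times[0,\beta]\subseteq[0,1]^2$ of area at most $1/(40n)$ lies in one of these rectangles. Given a matching of size $n'$, let $\alpha$ and $\beta$ be the $\lceil n/3\rceil$-th largest values of $u$ and of $v$ on its pairs. More than $n'-2n/3>n/10$ of its pairs have scores in $[0,\alpha]\times[0,\beta]$. Hence $\alpha\beta>1/(40n)$.

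Now fix $\nu=\{(i_a,s_a)\mid 1\leq a\leq n'\}$. We claim that
\begin{equation}\label{E1}
\Pr(\nu\text{ is spread and has no configuration (b)}\mid\nu\text{ is quiet})\leq e^{-\kappa n}
\end{equation}
for a constant $\kappa>0$ that does not depend on $\varepsilon$. All constants implied by $\Omega(\cdot)$ in the argument are absolute.

Let $u_a=u(i_a,s_a)$ and $v_a=v(i_a,s_a)$, and call these the diagonal scores. For $a\neq b$, write $a\to b$ if $u(i_a,s_b)<u_a$, and $a\Rightarrow b$ if $v(i_a,s_b)<v_b$. Then $\nu$ is quiet if and only if no cell $(a,b)$ satisfies both relations. Condition on this event. The diagonal scores then have a joint density proportional to $\prod_{a\neq b}(1-u_av_b)$. Given the diagonal scores, different cells are independent, and
\begin{equation}\label{E2}
\Pr(a\to b)=\frac{u_a(1-v_b)}{1-u_av_b}\geq u_a(1-v_b),\qquad \Pr(a\Rightarrow b)\geq v_b(1-u_a).
\end{equation}
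The density is nonincreasing in each coordinate. So each diagonal score, given the others, exceeds $0.99$ with probability at most $0.01$. The number of such scores is therefore stochastically dominated by a binomial variable with mean at most $n/50$, and it is at most $n/30$ with probability $1-e^{-\Omega(n)}$.

Fix diagonal scores with this property for which $\nu$ is spread. Since $n/3-n/30=3n/10$, we can choose disjoint sets $A,B,D$ of $\lfloor n/10\rfloor$ indices each, such that $u_a,v_a\leq0.99$ on all three, $u_a\geq\alpha$ on $A\cup B$, and $v_a\geq\beta$ on $D$. By \eqref{E2}, for $b\in B$ and $d\in D$ we have $b\to d$ with probability at least $\alpha/100\geq1/(4000n)$. Go through half of the indices $b\in B$, and link each one, if possible, to a so far unlinked $d\in D$ with $b\to d$. At least half of $D$ is unlinked at each attempt, so each attempt succeeds with probability $\Omega(1)$ whatever happened before. With probability $1-e^{-\Omega(n)}$ we obtain $\Omega(n)$ disjoint links.

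For each link $(b,d)$ and each $a\in A$, we have both $a\to b$ and $a\Rightarrow d$ with probability at least $\alpha\beta/10^4=\Omega(1/n)$. These $\Omega(n^2)$ events concern disjoint sets of cells that have not been examined yet. Hence one of them occurs with probability $1-e^{-\Omega(n)}$. As $\nu$ is quiet, $a\Rightarrow d$ implies that $i_a$ prefers $s_a$ to $s_d$. So the pairs with indices $a,b,d$ form a configuration (b). This proves \eqref{E1}.

Pittel (1989) shows that the expected number of stable matchings in a random problem with $n'$ agents and $n'$ objects is $(1+o(1))e^{-1}n'\ln n'$. The expected number of quiet, spread matchings with no configuration (b) is therefore at most
\[
\binom{n}{n'}\binom{m}{n'}\,n^2e^{-\kappa n}=\exp\big((2H(\varepsilon)-\kappa+o(1))n\big),
\]
where $H(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)$. We fix $\varepsilon\leq1/10$ with $2H(\varepsilon)<\kappa$, and (R1) follows.

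(R2) The counts are binomial with means $\theta n$ and $\theta m$. Apply the Chernoff bound and take a union bound.

(R3) We first record an estimate. Fix an agent $h$, an object $y$ and a set $X$ of $a$ objects other than $y$. Let $W$ be the number of $x\in X$ such that $xP_h\,y$ and $(h,x)$ is exposed. Given $u(h,y)=w$, it is binomial with parameters $a$ and $\theta w$. Substituting $z=\theta w$, we get for $0\leq t\leq a$
\begin{equation}\label{E3}
\Pr(W=t)\leq\frac1\theta\int_0^1\binom at z^t(1-z)^{a-t}\,dz=\frac1{\theta(a+1)}.
\end{equation}
The same estimate holds for poor pairs, with the roles of agents and objects exchanged.

Fix a matching of size $b\leq(1-\delta)n$. For each of its pairs, each of the two conditions for mobility fails with probability at most $1/(50\theta^2n)$, by \eqref{E3}. These $2b$ events depend on disjoint sets of scores. There are at most $(nm)^b/(b-2)!$ ways to choose a matching of size $b$ and to mark two of its pairs. If (R3) fails, then for some such choice no unmarked pair is mobile. So (R3) fails with probability at most
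\[
(nm)^2\sum_{b\geq\ln n}\frac{\Lambda^{b-2}}{(b-2)!},\qquad\text{where }\Lambda=\frac{nm}{(50\theta^2n)^2}=O(1).
\]
The sum is $n^{-(1+o(1))\ln\ln n}$, so the bound tends to zero.

(R4) The counts in the first two statements are binomial with mean $\theta\rho$. Each is at most $2\ln n$ with probability at most $e^{-\theta\rho/8}=o(1/n)$. For the third statement, count the tuples $(i,s,j,x)$ such that $(i,s)$ and $(j,x)$ are tight, $x\neq s$, and $x$ is among the first $\rho$ objects of $i$. Their expected number is at most $\rho^5/m$ for $j\neq i$ and at most $\rho^4/n$ for $j=i$. Both bounds tend to zero. The claim about agents is symmetric.

(R5) Fix $y$ and $X$. By \eqref{E3} applied to $X\setminus\{y\}$, an agent has fewer than $\eta n$ suitable objects with probability at most $(\eta n+1)/(\theta^2n)\leq2\eta/\theta^2$. These events are independent across agents. Choose $\eta$ so that $(2\eta/\theta^2)^\theta=1/8$. Then more than $\theta n$ agents fail with probability at most $2^n8^{-n}$. There are at most $m2^m$ choices of $(y,X)$, and $m2^m4^{-n}\to0$.

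(R6) For a given object, the number of such agents is binomial with parameters $n$ and $(1-\theta)/m$. It is at least two with probability tending to $1-(2-\theta)e^{\theta-1}>0.26$. Changing the scores of one agent changes the number of such objects by at most one. The bounded differences inequality gives (R6).
\end{proof}

Call a problem \emph{regular} if it satisfies (R1)--(R6). For the rest of this section, fix a regular problem and a target matching $\mu^*\supseteq Z$ with $\#\mu^*\geq9n/10$.

The target may be very bad for the agents, so we need objects from which some agent is nevertheless willing to move to it. For each object $x$ in (R6), one of its two agents is not assigned to $x$ by $\mu^*$. Call her $e(x)$. These agents are distinct, and at most $n/10$ of them are unassigned in $\mu^*$. For the remaining objects, which number at least $3n/20$, put $x^*=\mu^*(e(x))$. The map $x\mapsto x^*$ is injective and has no fixed point, so the graph on these objects with edges $\{x,x^*\}$ has maximum degree at most two. It has an independent set $E$ of size $\lceil n/20\rceil$. We call the objects of $E$ \emph{exits}. For every exit $x$,
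\begin{equation}\label{E4}
(e(x),x)\text{ is not exposed},\qquad x^*P_{e(x)}\,x,\qquad (e(x),x^*)\in\mu^*,
\end{equation}
and the sets $\{x,e(x),x^*\}$, $x\in E$, are pairwise disjoint.

The next lemma empties the market by myopic moves.\footnote{A single pair moves in its proof like a strategy profile under better responses in a random two-player game, with the mutual pairs as pure equilibria. Amiet, Collevecchio and Hamza (2021) study that process. Here many pairs are present and obstruct one another.}

\begin{alemma}\label{L3}
Let $\nu_0\supseteq Z$ and $\#\nu_0\leq(1-\delta)n$. There are matchings $\nu_1,\ldots,\nu_N$, with $N\leq5n$, such that each results from the previous one by a myopic move, the size never increases, $\nu_N\subseteq\mu^*$ and $\#\nu_N<\ln n$.
\end{alemma}

\begin{proof}
Myopic moves never break a mutual pair. We use two ways to \emph{merge} two pairs into one by two myopic moves.
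\begin{itemize}
\item If an unassigned agent has priority over both holders, she takes the object she likes less and then the other one. By (R2), such an agent exists whenever both pairs are exposed.
\item If both holders prefer some vacant object, the one with the lower priority there takes it, and then the other one does. By (R2), such an object exists whenever both pairs are poor.
\end{itemize}

\noindent\textbf{Step 1.} Suppose the size is at least $\ln n$. By (R3), two pairs satisfy the same condition for mobility. If they do so with the same object $x$, or the same agent $h$, merge them directly. Otherwise make the two moves described in the condition. We obtain two exposed pairs or two poor pairs, and merge them. Either way the size falls by one in at most four moves. Repeat until the size is below $\ln n$.

\medskip\noindent\textbf{Step 2.} Fewer than $\ln n$ agents and objects are now matched. Let $(i,s)$ be a current pair that is not tight. If $s$ is not among the first $\rho$ objects of $i$, then by (R4) she can take a better, vacant object and form an exposed pair. If $i$ is not among the first $\rho$ agents of $s$, then by (R4) an unassigned agent can take $s$ and form a poor pair. In both cases there is enough choice to avoid any one prescribed agent or object $z$. By (R2), the second case applies to every exposed pair and the first to every poor pair. Hence at most three myopic moves replace $(i,s)$ by an exposed pair that does not involve $z$, leaving the other pairs in place. We call this \emph{relocating} the pair.

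If two current pairs are not tight, relocate both and merge them. Otherwise, suppose some current pair $(i,s)$ is tight but not mutual. Let $z$ be an object that $i$ prefers to $s$, or an agent with priority over $i$ at $s$. By (R4), $z$ is in no tight pair. Relocate the one pair that is not tight, if there is one, so that it does not involve $z$. Now $z$ is unmatched, and one myopic move replaces $(i,s)$ by $(i,z)$ or $(z,s)$, which is not tight.

Repeat these two operations as long as possible. The first lowers the size, and the second occurs at most twice in a row. So after $O(\ln n)$ moves the matching consists of $Z$ and at most one other pair, which is not tight.

\medskip\noindent\textbf{Step 3.} If there is such a pair, relocate it to an exposed pair $(i,y)$. Let $X$ be the set of exits $x$ such that $x$, $e(x)$ and $x^*$ are all unmatched. Then $\#X\geq n/20-2\ln n\geq\theta n$. By (R2) and (R5), there are an unassigned agent $h$ and an exit $x\in X$ such that $(h,y)$ is not exposed, $xP_h\,y$ and $(h,x)$ is exposed. By \eqref{E4}, $h\neq e(x)$ and $e(x)$ has priority over $h$ at $x$. Agent $h$ takes $y$ and then $x$. Agent $e(x)$ takes $x$ and then $x^*$. The resulting matching is contained in $\mu^*$.

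In total we have made at most $4n+O(\ln n)\leq5n$ moves.
\end{proof}

\section{Main Result}\label{S5}

\begin{atheorem}\label{T1}
There is an absolute constant $c>0$ such that the following holds with high probability in a random problem with $n$ agents and $(1+o(1))n$ objects. For every $k$ with $3\leq k\leq2^{cn}$ and every matching $\mu^*$ that assigns at least $9n/10$ agents, these statements are equivalent:
\begin{itemize}
\item[(i)] the singleton $\{\mu^*\}$ is a horizon-$k$ vNM stable set;
\item[(ii)] $\mu^*$ belongs to some horizon-$k$ vNM stable set;
\item[(iii)] $\mu^*$ contains every mutual pair.
\end{itemize}
\end{atheorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma \ref{L1}. Let $c=\theta\eta/30$. By Lemma \ref{L2} we may assume that the problem is regular. Suppose (iii) holds and take any $\mu\neq\mu^*$. Steps 1 to 4 construct a sequence of moves from $\mu$ to $\mu^*$. Steps 5 and 6 verify that it is a horizon-$k$ improving path.

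\medskip\noindent\textbf{Step 1 (mutual pairs).} The agents of the missing mutual pairs take their first choices. We reach a matching $\bar\mu\supseteq Z$. If $\bar\mu\subseteq\mu^*$, the remaining agents of $\mu^*$ take their objects one by one, and we are done: every move is myopic and forms a pair that is new and is never broken. Otherwise, fix a pair $p\in\bar\mu\setminus\mu^*$.

\medskip\noindent\textbf{Step 2 (freeing agents).} As long as the size exceeds $(1-\delta)n$, apply (R1) to the pairs of $\bar\mu\setminus\{p\}$ that are still present, and carry out the corresponding operation:
\begin{itemize}
\item[(a)] $i$ takes $x$;
\item[(b)] $i$ takes $x$, then $j$ drops $y$, then $i$ takes $y$, then $j$ takes $x$.
\end{itemize}
Each operation lowers the size by one and leaves at most two new pairs. So when an operation is due, fewer than $\delta n$ have been carried out, and more than $(1-3\delta)n-1\geq(1-\varepsilon)n$ pairs of $\bar\mu\setminus\{p\}$ are present. Thus (R1) does apply. No mutual pair can be part of a configuration (a) or (b). We reach a matching $\nu_0\supseteq Z\cup\{p\}$ with $\#\nu_0\leq(1-\delta)n$.

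\medskip\noindent\textbf{Step 3 (emptying the market).} Take $\nu_1,\ldots,\nu_N$ from Lemma \ref{L3}. Since $p\notin\mu^*$, we have $N\geq1$. Put $\nu_q=\nu_N$ for $q>N$. For $1\leq q\leq N$, call the move from $\nu_{q-1}$ to $\nu_q$ \emph{clearing move} $q$. We separate the clearing moves by \emph{rounds} of moves by other agents. Round $0$ comes first. Then, for $q=1,\ldots,N$, clearing move $q$ is followed by round $q$. Rounds $N+1$, $N+2$ and $N+3$ come last.

Let $\lambda$ be the even number in $\{k-1,k\}$ and let $r=\lceil\log_2\lambda\rceil$. Since $\lambda\leq2^{\lambda/2}$ and $r\leq cn+1$,
\begin{equation}\label{E5}
2r\leq\lambda\leq2^r\qquad\text{and}\qquad 20r<\theta\eta n .
\end{equation}
Round $q$ has exactly $\lambda$ moves. It leads from $\nu_q\cup K_{q-2}\cup K_{q-1}$ to $\nu_q\cup K_{q-1}\cup K_q$, where $K_{-2}=K_{-1}=\emptyset$ and $K_q$ is a list of $r$ pairs $(h_1,x_1),\ldots,(h_r,x_r)$. We omit the index $q$ on agents and objects.

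An agent or object is \emph{available} in round $q$ if it appears in none of $\nu_q$, $\nu_{q+1}$, $\nu_{q+2}$, $K_{q-2}$ and $K_{q-1}$. At least $50\theta n-2-2r\geq40\theta n$ agents and as many objects are available. If $q\leq1$, let $y_1,\ldots,y_r$ be distinct available objects. If $q\geq2$, let $y_t$ be the object of the $t$-th pair of $K_{q-2}$. In Steps 3.B and 3.C we choose distinct available agents $h_t$ and distinct available objects $x_t\notin\{y_1,\ldots,y_r\}$ such that
\begin{itemize}
\item[(K1)] $(h_t,y_t)$ is not exposed, and $x_tP_{h_t}\,y_t$;
\item[(K2)] if $q\leq N+1$, then $(h_t,x_t)$ is exposed, is not in $\mu^*$, and is in no matching visited up to the start of round $q$.
\end{itemize}
The pairs of $K_q$ are present only during clearing moves $q+1$ and $q+2$. By availability, they do not interfere with these moves.

\medskip\noindent\textbf{Step 3.A (the moves of a round).} Round $q$ has three parts.
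\begin{itemize}
\item[1.] If $q\geq2$, agent $h_t$ takes $y_t$, for $t=1,\ldots,r$. She can do so because the pairs of $K_{q-2}$ are exposed and $(h_t,y_t)$ is not.
\item[2.] Agents $h_t$ drop or take their own objects $y_t$, one move at a time, until $\lambda-r$ moves have been made in the round. They do this so that the set $\{t\mid h_t\text{ holds }y_t\}$ never repeats within this part. This is possible because the $r$-dimensional cube has a Hamiltonian path from every vertex (a Gray code), and by \eqref{E5} the number of moves required lies between $0$ and $2^r-1$.
\item[3.] Agent $h_t$ takes the vacant object $x_t$, for $t=1,\ldots,r$.
\end{itemize}
The $\lambda+1$ matchings of a round are distinct, since each move of part 1 removes a pair of $K_{q-2}$, part 2 has no repetition, and each move of part 3 adds a pair of $K_q$.

\medskip\noindent\textbf{Step 3.B (the choice of $K_q$ for $q\leq N+1$).} We choose the pairs in the order $t=1,\ldots,r$. Let $X$ be the set of available objects other than $y_1,\ldots,y_r,x_1,\ldots,x_{t-1}$. Let $A$ be the set of available agents other than $h_1,\ldots,h_{t-1}$.

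If $q\in\{N,N+1\}$, we restrict both sets. In $X$ we keep only the exits $x$ such that $e(x)$ is unassigned in $\nu_N$ and $(e(x),x)\neq p$. From $A$ we remove all agents $e(x)$, $x\in E$. Since $\#\nu_N<\ln n$, this leaves at least $n/20-2\ln n-4r-1$ objects and at least $n/2$ agents.

In all cases $\#X\geq\theta n$ and $\#A\geq4\theta n$. By (R2) and (R5), at least $\theta\eta n^2$ pairs $(h,x)\in A\times X$ are exposed and satisfy (K1). Now count the pairs that are in $\mu^*$ or have already been visited. There are at most $2n$ in $\mu\cup\mu^*$, which includes $Z$. At most $n$ were formed in Step 2, at most $5n$ by clearing moves, and at most $2r$ in each earlier round. The total is at most $8n+2r(5n+1)\leq20rn$, which is less than $\theta\eta n^2$ by \eqref{E5}. So some pair satisfies both (K1) and (K2).

\medskip\noindent\textbf{Step 3.C (the last two rounds).} For $q\in\{N+2,N+3\}$, the objects $y_t$ are exits, and the two rounds use different exits. Put $h_t=e(y_t)$ and $x_t=y_t^*$. Then (K1) holds by \eqref{E4}. By Step 3.B, $h_t$ appears in none of $\nu_N$, $K_N$ and $K_{N+1}$. Since $\nu_N\subseteq\mu^*$, object $x_t$ is vacant in $\nu_N$. As the sets $\{x,e(x),x^*\}$ are pairwise disjoint, the $h_t$ and $x_t$ are distinct and available.

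\medskip\noindent\textbf{Step 4 (completion).} We have reached $\nu_N\cup K_{N+2}\cup K_{N+3}\subseteq\mu^*$. The remaining agents of $\mu^*$ take their objects one by one. Let $\mu=\mu_0,\ldots,\mu_L=\mu^*$ be the whole sequence.

\medskip\noindent\textbf{Step 5 (incentives).} Consider the move from $\mu_l$ to $\mu_{l+1}$. If it belongs to Step 1 or Step 4, it is myopic and the mover keeps her object until the end.

Suppose it belongs to Step 2. The mover prefers the object she gets in her operation to what she holds at $\mu_l$. In case (b) this holds because $yP_i\,sP_i\,x$ and $xP_j\,yP_j\,j$. She holds that object at $\mu_{l+3}$ at the latest, and keeps it until round $0$ ends. Since $k\geq3$ and round $0$ has $\lambda\geq k-1$ moves, she holds it at $\mu_{l+k}$.

A clearing move is myopic, and the mover keeps her object during the round that follows. So she holds it at $\mu_{l+1},\ldots,\mu_{l+1+\lambda}$, and in particular at $\mu_{l+k}$.

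Finally, suppose the mover is $h_t$ in a round $q$ that ends at $\mu_\tau$. At $\mu_l$ she is unassigned or holds $y_t$, and she prefers $x_t$ to both. From $\tau-\lambda\leq l\leq\tau-1$ and $k-1\leq\lambda\leq k$ we get $\tau\leq l+k\leq\tau+\lambda$. If $q\leq N+1$, she holds $x_t$ from $\mu_\tau$ until round $q+1$ ends, and hence at $\mu_{l+k}$. If $q\geq N+2$, she holds $x_t$ from $\mu_\tau$ until the end.

\medskip\noindent\textbf{Step 6 (no matching is repeated).} The matchings before $\bar\mu$ contain different proper subsets of $Z$, and all others contain $Z$. So we need only compare the matchings from $\bar\mu$ on.

Consider first those from $\bar\mu$ to the end of round $0$. The matchings of a single operation are distinct, and so are those of round $0$. The last move of each operation forms a pair that has not appeared since $\bar\mu$ and that lasts through round $0$. Hence all these matchings are distinct. They all contain $p$.

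For $0\leq q\leq N+1$, let $p_q$ be the last pair of $K_q$. By (K2), it first appears at the end of round $q$. It lasts until the final move of part 1 of round $q+2$. For $q\leq N$, let segment $q$ run from the end of round $q$ up to, but not including, the end of round $q+1$. Let segment $N+1$ consist of the matchings that contain $p_{N+1}$. Every matching in segment $q$ contains $p_q$, and so differs from all matchings before that segment.

Within a segment there is no repetition either. If $q<N$, the first matching of segment $q$ lacks the pair formed by clearing move $q+1$, and the others contain this pair and belong to one round. Segment $N$ lies within one round. Segment $N+1$ consists of round $N+2$, followed by moves that remove pairs of $K_{N+1}$ one at a time.

After segment $N+1$, each matching consists of pairs of $\mu^*$ and of pairs $(e(y),y)$ with $y$ an object of $K_{N+1}$. It does not contain $p$, by the choice of $p$ and Step 3.B. It contains no $p_q$, by (K2) and \eqref{E4}. So it differs from all matchings up to the end of segment $N+1$. These final matchings differ from one another because they form the rest of round $N+3$, followed by Step 4, where the size rises at each move and exceeds all sizes in that round.

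Hence $\mu^*\in\phi_k(\mu)$, and (i) holds.
\end{proof}

\begin{acorollary}\label{C1}
Consider a random problem with $n$ agents and $(1+o(1))n$ objects.
\begin{itemize}
\item[(i)] With high probability, the TTC matching, the DA matching and every other stable matching each form a singleton horizon-$k$ vNM stable set for all $3\leq k\leq2^{cn}$.
\item[(ii)] The probability that every matching of size at least $9n/10$ does so tends to $1/e$.
\end{itemize}
\end{acorollary}

\begin{proof}
A mutual pair belongs to every stable matching and is a cycle in the first step of TTC. The matchings in (i) have size $\min\{n,m\}$, so Theorem \ref{T1} applies. Up to an event of vanishing probability, the event in (ii) is $Z=\emptyset$. For each fixed $j$, the $j$-th factorial moment of $\#Z$ is $\prod_{a=0}^{j-1}(1-a/n)(1-a/m)$, which tends to one. So $\#Z$ is asymptotically Poisson with mean one.\footnote{This is the familiar count of pure equilibria in a random two-player game; see Goldberg, Goldman and Newman (1968).}
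\end{proof}

Example \ref{Ex1} shows the role of delay on a small scale. It also indicates why Corollary \ref{C1} is compatible with the exclusion of DA in a small problem.

\begin{aexample}\label{Ex1}
Start from Example 1 of Atay, Mauleon and Vannetelbosch (2022), where preferences and priorities, from best to worst, are
\[
\begin{array}{lll}
P_{i_1}: s_1,s_3,s_2\qquad & P_{i_2}: s_1,s_2,s_3\qquad & P_{i_3}: s_2,s_1,s_3\\
F_{s_1}: i_3,i_1,i_2 & F_{s_2}: i_2,i_1,i_3 & F_{s_3}: i_2,i_3,i_1.
\end{array}
\]
Given $k\geq3$, add $k-3$ objects $s_4,\ldots,s_k$ at the bottom of every agent's list. The TTC matching $\{(i_1,s_3),(i_2,s_1),(i_3,s_2)\}$ Pareto dominates the DA matching $\{(i_1,s_3),(i_2,s_2),(i_3,s_1)\}$. Yet a horizon-$k$ improving path leads from the first to the second. Agent $i_1$ takes $s_1$, and $i_2$ takes $s_2$. Agent $i_3$ takes $s_3,\ldots,s_k$ in turn, and then $s_1$. Finally, $i_1$ takes $s_3$.
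\end{aexample}

Agent $i_1$ gains nothing in the end, but the detour of $i_3$ lets her keep $s_1$ for $k$ steps. In the example the room for this detour is supplied by extra objects. In a large random problem, (R1) shows that the agents can create the room themselves, and a team of $r$ agents can then fill about $2^r$ steps.

\begin{aremark}
Some restriction on the size of $\mu^*$ is needed in Theorem \ref{T1}. When all objects are acceptable, the last mover on a path ends up with an object, so the empty matching is never reached. We have not tried to optimize the fraction $9/10$ or the constant $c$, which is very small.
\end{aremark}

\section{Discussion}\label{S6}

The two theorems of this section hold in all problems, including those with unacceptable objects.

\subsection{Horizons one and two}

For $k=1$ the next result follows from Roth and Vande Vate (1990). To cover $k=2$ we use the best-response path of Ackermann, Goldberg, Mirrokni, R\"{o}glin and V\"{o}cking (2011), whose construction we recall in the proof.

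\begin{atheorem}\label{T2}
Let $\langle I,S,P,F\rangle$ be any problem and let $k\in\{1,2\}$. The set of stable matchings is the unique horizon-$k$ vNM stable set.
\end{atheorem}

\begin{proof}
Let $\mu$ be stable. The first mover on a path from $\mu$ must obtain a better object within two moves. That object is held by an agent with priority over her, so its holder must first move or be displaced by a third agent. This takes at least three moves in all. Hence $\phi_k(\mu)=\emptyset$.

Let $\mu$ be unstable. In a \emph{top move}, an object is taken by the agent with the highest priority among those who prefer it to their current match. First let all agents drop unacceptable objects. Then make top moves at assigned objects as long as possible. This stops, because no vacant object becomes assigned and each move raises the priority of the holder of an object. At that point no agent can take an assigned object that she prefers to her match. Now make top moves at vacant objects as long as possible. Nobody is displaced, so agents only improve, and the property just stated is preserved. We end at a stable matching.

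Delete all loops from this sequence. Each remaining move is a top move or the drop of an unacceptable object, and so is myopic. After a top move by $i$ to $s$, agent $i$ has priority over everyone who then prefers $s$ to her own match, including the former holder. So the next move does not displace her. Thus every mover is better off after one step and after two, and $\phi_k(\mu)$ contains a stable matching.

The set of stable matchings therefore satisfies (IS) and (ES). Any horizon-$k$ vNM stable set contains it by (ES), and contains nothing else by (IS).
\end{proof}

\subsection{Very long horizons}

Say that a coalition $B\subseteq I$ can \emph{secure} a matching $\nu$ if, for every $(i,s)\in\nu$, agent $i$ and all agents with priority over $i$ at $s$ belong to $B$. A matching $\mu^*$ is in the \emph{core} if no coalition can secure a matching that all its members weakly prefer to $\mu^*$ and some member strictly prefers. The idea of this core is due to Rong, Tang and Zhang (2024). Since $I$ can secure every matching, core matchings are Pareto efficient.

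\begin{atheorem}\label{T3}
Let $\langle I,S,P,F\rangle$ be any problem and let $k\geq(m+1)^n$. The singleton $\{\mu^*\}$ is a horizon-$k$ vNM stable set if and only if $\mu^*$ is in the core.
\end{atheorem}

\begin{proof}
Every path has fewer than $k$ moves. So on a path to $\mu^*$, an agent may move exactly when she is \emph{dissatisfied}, meaning that she prefers $\mu^*$ to her current match.

Suppose $B$ can secure $\nu$, all its members weakly prefer $\nu$ to $\mu^*$, and one does so strictly. A path from $\nu$ to $\mu^*$ has a first move that changes the match of a member of $B$. No member is dissatisfied at that point, and no outsider can displace a member. So no such path exists.

Conversely, let $\mu^*$ be in the core and start from any $\mu\neq\mu^*$. If a dissatisfied agent holds an object, let her drop it. If none does, but a dissatisfied agent has priority over the holder of some object, let her take it. No vacant object becomes assigned, and each move vacates an object or raises the priority of its holder. So the process stops at some $\nu$. The agents who are not dissatisfied at $\nu$ can secure $\nu$. As $\mu^*$ is in the core, they all have the same match in $\nu$ as in $\mu^*$. The other agents are unassigned, and they now take their objects in $\mu^*$. All moves are made by dissatisfied agents, and this remains true when loops are deleted. Hence $\mu^*\in\phi_k(\mu)$.
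\end{proof}

Theorems \ref{T2} and \ref{T3} show that the equivalence in Theorem \ref{T1} fails with high probability for $k\leq2$ and for $k\geq(m+1)^n$. Indeed, removing a non-mutual pair from the DA matching gives a matching of size at least $9n/10$ that contains $Z$ and is neither stable nor Pareto efficient. We do not determine what happens between $2^{cn}$ and $(m+1)^n$.

\subsection{Unequal horizons}

One might suspect that Theorem \ref{T1} depends on all agents looking exactly the same number of steps ahead. For horizons up to $2cn$ it does not. The proof uses $r$ only through \eqref{E5}, so for $3\leq k\leq2cn$ we may take $r=\lambda/2$. Part 2 of a round is then empty for $q\geq2$. For $q\leq1$ it can consist of each $h_t$ taking $y_t$.

With this choice, every move outside operation (b) is myopic, and the mover is better off at each of the next $k$ matchings on the path. In operation (b), she is better off at each of them from the third on. Hence one and the same path is a horizon-$k'$ improving path for all $3\leq k'\leq k$. Lemma \ref{L1} does not use a common horizon either. So Theorem \ref{T1} remains true if each agent has her own horizon between $3$ and $2cn$.

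\subsection{Conclusion}

We have asked what the horizon-$k$ vNM stable set rules out in large, nearly balanced problems with uniformly random preferences and priorities. Up to horizon two it rules out all unstable matchings. From horizon three to an exponentially long horizon, and among the matchings that assign nine tenths of the agents, with high probability it rules out only those that separate a mutual pair.

In these markets, then, horizon-$k$ stability in that range gives no reason to choose TTC over DA. The cause is that an agent disregards a loss that lies just beyond her horizon, while a large market can always postpone the loss through moves that do not concern her. A more selective concept might count only the moves that are triggered by the agent's own. It also remains open how far the result extends to correlated preferences and to strongly unbalanced markets.

\section*{References}

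\begin{description}

\item Abdulkadiro\u{g}lu, A., and T. S\"{o}nmez (2003), ``School choice: A mechanism design approach'', \textit{American Economic Review} 93, 729-747.

\item Ackermann, H., P.W. Goldberg, V.S. Mirrokni, H. R\"{o}glin, and B. V\"{o}cking (2011), ``Uncoordinated two-sided matching markets'', \textit{SIAM Journal on Computing} 40, 92-106.

\item Amiet, B., A. Collevecchio, and K. Hamza (2021), ``When `better' is better than `best'\,'', \textit{Operations Research Letters} 49, 260-264.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2022), ``Limited farsightedness in priority-based matching'', arXiv:2212.07427. Revised version in \textit{Journal of Public Economic Theory} 27 (2025), e70044.

\item Atay, A., A. Mauleon, and V. Vannetelbosch (2025), ``School choice with farsighted students'', \textit{Games and Economic Behavior} 149, 148-163.

\item Bloch, F., and A. van den Nouweland (2020), ``Farsighted stability with heterogeneous expectations'', \textit{Games and Economic Behavior} 121, 32-54.

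\item Do\u{g}an, B., and L. Ehlers (2023), ``Existence of myopic-farsighted stable sets in matching markets'', working paper version.

\item Gale, D., and L.S. Shapley (1962), ``College admissions and the stability of marriage'', \textit{American Mathematical Monthly} 69, 9-15.

\item Goldberg, K., A.J. Goldman, and M. Newman (1968), ``The probability of an equilibrium point'', \textit{Journal of Research of the National Bureau of Standards} 72B, 93-101.

\item Kesten, O. (2010), ``School choice with consent'', \textit{Quarterly Journal of Economics} 125, 1297-1348.

\item Kirchsteiger, G., M. Mantovani, A. Mauleon, and V. Vannetelbosch (2016), ``Limited farsightedness in network formation'', \textit{Journal of Economic Behavior and Organization} 128, 97-120.

\item Knuth, D.E. (1976), Mariages stables et leurs relations avec d'autres probl\`{e}mes combinatoires, Les Presses de l'Universit\'{e} de Montr\'{e}al, Montr\'{e}al.

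\item Mauleon, A., V. Vannetelbosch, and W. Vergote (2011), ``Von Neumann-Morgenstern farsightedly stable sets in two-sided matching'', \textit{Theoretical Economics} 6, 499-521.

\item Pittel, B. (1989), ``The average number of stable matchings'', \textit{SIAM Journal on Discrete Mathematics} 2, 530-549.

\item Rong, K., Q. Tang, and Y. Zhang (2024), ``The core of school choice problems'', \textit{Economic Theory} 77, 783-800.

\item Roth, A.E., and J.H. Vande Vate (1990), ``Random paths to stability in two-sided matching'', \textit{Econometrica} 58, 1475-1480.

\item Rudov, K. (2024), ``Fragile stable matchings'', arXiv:2403.12183.

\item Shapley, L.S., and H. Scarf (1974), ``On cores and indivisibility'', \textit{Journal of Mathematical Economics} 1, 23-37.

\end{description}

\end{document}
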